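# The Price of Separability in Stable Local Volt/Var Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local Volt/Var controllers can be built from separable surrogates $\psi(q)+\phi(v)$ of the optimal power flow (OPF) solution, with slope constraints certifying stability. We determine, up to instance-dependent constants, how close they can get to the OPF setpoints in $T$ iterations. The setting is a linearized feeder with a uniform R/X ratio, fixed reactive demand, voltage limits at the generator buses, and non-binding generation limits. Among all $C^1$ separable designs with a unique, locally exponentially stable equilibrium for every load, the least error in $L^p$ over the loads has order $T^{-1-1/p}$. The reactive power slope constraint of Yuan, Cavraro and Cortés attains this order, so no relaxation that keeps this stability guarantee can improve it. The best stable voltage-only designs achieve order $\log T/T$, while a known non-separable rule converges geometrically. If the loads drift by $\rho$ per step, the reactive power argument lowers the best tracking error from order $\sqrt\rho$ to order $\rho$.

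## I. Introduction

Distributed energy resources (DERs) can regulate voltages by adjusting their reactive power from local measurements. Because loads keep changing, a controller has only a limited number of iterations to approach the optimum. Yuan, Cavraro and Cortés [1] drive an incremental update with a separable function $\psi(q)+\phi(v)$. They certify stability by a coupled voltage-power slope constraint (CVP-SC) or a reactive power slope constraint (RP-SC). In their simulations, the term $\psi$ reduces the distance to the OPF solution. We ask how much $\psi$ can gain, and whether weaker constraints could gain more.

*Literature Review:* Equilibria of monotone Volt/Var curves minimize a convex function [3], [4], a fact we use in our constructions. For non-incremental rules, [4] identifies a conflict between the steep slopes needed for accuracy and the small slopes needed for convergence. Incremental rules allow steep curves through a small step size [2], [4], possibly with longer settling times [8]. The impossibility results of [5], [6] concern voltage feasibility, for rules that use only voltages and for local rules with limited generation. When generation limits do not bind, a particular reactive power cost can be minimized locally under voltage limits [5]. Local proximal gradient rules, which are not separable, converge geometrically [7], [8]. We know of no earlier lower bound on the finite-time error of the separable class.

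*Statement of Contributions:* For the linearized model under Assumptions II.1 and II.2, we prove the first four rows of the following table. The last row is known.

| Class of designs | Least $L^p$ gap after $T$ iterations |
|---|---|
| CVP-SC | $\Theta(1)$ |
| All stable voltage-only designs | $\Theta(\log T/T)$ |
| RP-SC | $\Theta(T^{-1-1/p})$ |
| All stable separable designs | $\Theta(T^{-1-1/p})$ |
| Non-separable designs [7], [8] | $O(e^{-cT})$ |

Here "stable" means that every constant load has a unique equilibrium, with a Schur stable Jacobian. The lower bounds in the second and fourth rows assume no monotonicity and no slope constraint. Their source is a speed limit: a stable separable controller with accurate equilibria must move slowly even far from equilibrium. We also find the optimal tracking orders under drifting loads, and show that without Assumption II.2 the gap of stable separable designs cannot tend to zero.

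*Notation:* $\|\cdot\|$ is the Euclidean or spectral norm, $\mathbf e_n$ is a unit coordinate vector, and $[z]_\alpha^\beta$ is the projection of $z$ on $[\alpha,\beta]$. We set $\operatorname{sat}_\alpha z=[z]_{-\alpha}^{\alpha}$ and $\operatorname{dz}_\alpha z=z-\operatorname{sat}_\alpha z$. The positive constants $c,K$ may change between lines. They, and the constants in $O$ and $\Theta$, depend only on the feeder, its limits, the load set and $p$. They never depend on the design, $T$ or $\rho$.

## II. Grid Model and Problem Formulation

We use the linearized model of [1] with $C$ DERs, and let $\mathbf R,\mathbf X\succ0$ be the resistance and reactance matrices of the DER buses. Reactive demands are fixed and active injections vary. Voltage limits, of equal width, are imposed at the DER buses.

We measure the injections $\mathbf q$ from the unconstrained loss minimizer. We measure the voltages $\mathbf u$ from the middle of their band, in units such that $\|\mathbf X\|=1$. Then
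$$\mathbf u=\mathbf X\mathbf q+\mathbf d,\qquad \mathbf q\in\mathcal Q=\prod_n\mathcal Q_n,\qquad \mathcal Q_n=[\underline q_n,\overline q_n],$$
where the *load* $\mathbf d\in\mathbb R^C$ collects the uncontrolled terms. Let $\mu=\lambda_{\min}(\mathbf X)$. The loss-minimizing setpoints are
$$\mathbf q^\star(\mathbf d)=\arg\min\{\mathbf q^\top\mathbf R\mathbf q:\ \|\mathbf X\mathbf q+\mathbf d\|_\infty\le w\},\tag{1}$$
and $\mathbf u^\star$ denotes the corresponding voltages.

**Assumption II.1** *(Voltage limits can bind, generation limits do not):* The loads of interest form a compact set $\mathcal D\supseteq[-w-r,w+r]^C$, where $0<r\le w/2$. For all $\mathbf d\in\mathcal D$, $\mathbf q^\star(\mathbf d)$ lies in the interior of $\mathcal Q$.

**Assumption II.2** *(Homogeneous feeder):* $\mathbf R^{-1}\mathbf X$ is diagonal, as it is when all lines have the same R/X ratio.

The optimality condition of (1) is $\mathbf q=-\mathbf R^{-1}\mathbf X\boldsymbol\lambda$, with $\lambda_n$ in the normal cone of $[-w,w]$ at $u_n$. The eigenvalues of $\mathbf R^{-1}\mathbf X$ are positive. Under Assumption II.2, optimality therefore means that each $(q_n,u_n)$ lies on the staircase
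$$\Sigma=\{(-\operatorname{dz}_w\zeta,\ \operatorname{sat}_w\zeta):\zeta\in\mathbb R\}.\tag{2}$$
On its middle arm $q=0$, and on its two outer arms $u=\pm w$.

As in [1], a *separable design* consists of a step size $\epsilon\in(0,1]$ and $C^1$ functions $\psi_n,\phi_n$ such that $h_n(q,u)=\psi_n(q)+\phi_n(u)$ maps $\mathcal Q_n\times\mathbb R$ into $\mathcal Q_n$. The update is
$$q_n^+=q_n+\epsilon\,(h_n(q_n,u_n)-q_n)=q_n-a_n(q_n)-b_n(u_n),\tag{3}$$
where $a_n(q)=\epsilon(q-\psi_n(q))$ and $b_n=-\epsilon\phi_n$. Its Jacobian is $\mathbf I-\mathbf M$, with
$$\mathbf M=\mathbf A+\mathbf B\mathbf X,\qquad \mathbf A=\operatorname{diag}(a_n'),\qquad\mathbf B=\operatorname{diag}(b_n').$$

Let $\mathcal S$ be the class of *stable* separable designs: for every $\mathbf d\in\mathbb R^C$ there is exactly one equilibrium $\mathbf q^\sharp(\mathbf d)$, and there $\mathbf I-\mathbf M$ has spectral radius below one. Writing $L_\psi,L_\phi$ for the largest Lipschitz constants, we consider three subclasses:

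- $\mathcal S_{\rm CVP}$: designs with $L_\psi+L_\phi<1$.
- $\mathcal S_{\rm RP}$: designs with all $\phi_n'<0$, $L_\psi<1$, and $\epsilon<2/(1+L_\psi+L_\phi)$.
- $\mathcal S_{\rm V}$: designs in $\mathcal S$ with all $\psi_n=0$, the form studied in [2].

The first two lie in $\mathcal S$ by the proofs of Theorems III.1 and III.3 of [1].

For $1\le p\le\infty$, the *gap* of a design after $T$ iterations is
$$\Big\|\,\mathbf d\mapsto\max_{\mathbf q(0)\in\mathcal Q}\|\mathbf q(T)-\mathbf q^\star(\mathbf d)\|\,\Big\|_{L^p(\mathcal D)},$$
with the uniform probability measure on $\mathcal D$. Its infimum over a class is denoted by $\mathcal E_{T,p}(\cdot)$. The design may thus be tuned to the feeder and to $T$.

**Remark II.3** *(A non-separable benchmark):* Take $\epsilon=1$ and $h_n=[\operatorname{dz}_w(q_n-u_n)]_{\underline q_n}^{\overline q_n}$, a proximal gradient rule as in [7], [8]. By (2) it fixes $\mathbf q^\star(\mathbf d)$ for $\mathbf d\in\mathcal D$, and it contracts by the factor $\|\mathbf I-\mathbf X\|=1-\mu$. Its gap is at most $(1-\mu)^T\operatorname{diam}\mathcal Q$. Under our assumptions, locality itself is no obstacle. •

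## III. Optimality Gap of Stable Separable Controllers

We first derive the restrictions that stability alone imposes. We then turn them into lower bounds and construct designs that match these bounds.

### A. Consequences of Stability

Define $\mathcal Z_n=\{(q,u)\in\mathcal Q_n\times\mathbb R:a_n(q)+b_n(u)=0\}$. Any choice of one point from each $\mathcal Z_n$ is an equilibrium, namely for the load $\mathbf u-\mathbf X\mathbf q$.

**Lemma III.1** *(Stability of subnetworks):* At any equilibrium of a design in $\mathcal S$, all principal minors of $\mathbf M$ are nonnegative and $\det\mathbf M>0$. Moreover,
$$0\le a_n'(q)+X_{nn}b_n'(u)\le2\qquad\text{on }\mathcal Z_n.\tag{4}$$

*Proof.* Fix an equilibrium and a set $J$ of DERs. For $m\notin J$, the function $b_m$ is bounded, so $b_m'(u^k)\to0$ along some sequence $u^k$. Since $h_m(\cdot,u^k)$ maps $\mathcal Q_m$ to itself, it has a fixed point $q^k$. Passing to a subsequence, $a_m'(q^k)$ converges.

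Move every DER outside $J$ to such points and leave the others unchanged. This gives a sequence of equilibria. Their matrices $\mathbf M$ converge to a block triangular matrix having the original $\mathbf M_{JJ}$ as a diagonal block. By continuity of eigenvalues, the spectrum of $\mathbf M_{JJ}$ lies in the disc $|\lambda-1|\le1$. As $\mathbf M_{JJ}$ is real, its determinant is nonnegative. The case $J=\{n\}$ gives (4), and $\mathbf M$ is nonsingular by the definition of $\mathcal S$. ∎

Now fix a DER $n$, drop its index, and put $x=X_{nn}\le1$. Given $\mathbf d^0$ with $d^0_n=0$, let $(q(s),u(s))$ be the equilibrium pair of this DER at the load $\mathbf d^0+s\mathbf e_n$. Set $\sigma(s)=u(s)-xq(s)$.

**Lemma III.2** *(Stability excludes spikes and steep slopes):* For a design in $\mathcal S$:

1. The function $\sigma$ is nondecreasing. If $s_1\le s\le s_2$, then $q(s)$ is within $(\sigma(s_2)-\sigma(s_1))/x$ of the interval with endpoints $q(s_1),q(s_2)$.
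2. If $s_-<s_+$ and $q(s_-)>q(s_+)$, then $|a'(q(s))|\le2$ and $|b'(u(s))|\le2/x$ whenever $q(s)\in[q(s_+),q(s_-)]$.

*Proof.* Uniqueness and compactness make $\mathbf q^\sharp$ continuous. After extending each $a_m$ to a $C^1$ function on $\mathbb R$, the implicit function theorem shows that $\mathbf q^\sharp$ is $C^1$. Differentiating in $s$ gives $\mathbf M\dot{\mathbf q}=-\mathbf B\mathbf e_n$. Let $\theta=(\mathbf M^{-1})_{nn}$, which is nonnegative by Lemma III.1. Then
$$\dot q=-\theta\,b'(u),\qquad \dot u=1-(\mathbf B\mathbf X\mathbf M^{-1})_{nn}=\theta\,a'(q).\tag{5}$$
Hence $\dot\sigma=\theta(a'+xb')\ge0$ by (4). Below we use that almost every value of a $C^1$ function on $\mathbb R$ is regular.

1) Suppose $q(s)$ lies outside the interval, and let $q_0$ be a regular value strictly between them. Within $[s_1,s_2]$, it is attained both with $\dot q>0$ and with $\dot q<0$. At the upward crossing $\dot u=\dot\sigma+x\dot q>0$, so $a'(q_0)>0$ by (5). By separability, the same number $a'(q_0)$ appears in (5) at the downward crossing. There $\dot u\ge0$, and so $x|\dot q|\le\dot\sigma$.

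All these values $q_0$ therefore lie in $q(E)$, where $E=\{t\in[s_1,s_2]:x|\dot q(t)|\le\dot\sigma(t)\}$. The measure of $q(E)$ is at most $\int_E|\dot q|\le(\sigma(s_2)-\sigma(s_1))/x$.

2) Since $u(s)\to\pm\infty$ as $s\to\pm\infty$, almost every voltage is attained with $\dot u>0$. There $a'>0$, so $xb'\le2$ by (4). By continuity, $xb'\le2$ on $\mathbb R$. Similarly, almost every point of $[q(s_+),q(s_-)]$ is attained with $\dot q<0$, where $b'>0$. Thus $a'\le2$ on that interval. The lower bounds follow from $a'+xb'\ge0$. ∎

### B. Lower Bounds

Let $e(\mathbf d)=\|\mathbf q^\sharp(\mathbf d)-\mathbf q^\star(\mathbf d)\|$. Since $\mathbf q^\sharp(\mathbf d)$ is an admissible initial condition, $\|e\|_{L^p}$ is at most the gap.

**Proposition III.3** *(Accuracy limits speed):* Let Assumptions II.1 and II.2 hold, and let a design in $\mathcal S$ satisfy $\|e\|_{L^p}\le\eta$ with $0<\eta\le c$. Put $\tau=\eta^{p/(p+1)}$, with $\tau=\eta$ for $p=\infty$. Then, for every $n$,
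$$|a_n(q)+b_n(u)|\le K\tau\qquad\text{whenever }|q|\le r/3,\ |u|\le w/2.\tag{6}$$

*Proof. Step 1: the equilibria follow the staircase uniformly.* Let $\|\mathbf d^0\|_\infty\le w/2$ and $|s|\le S:=w+xr$. The load $\mathbf d^0+s\mathbf e_n$ lies in $\mathcal D$, and its optimum is $q^\star(s)\mathbf e_n$, where
$$q^\star(s)=-\operatorname{dz}_w(s)/x,\qquad u^\star(s)=\operatorname{sat}_w(s).$$
Indeed, the other voltages have magnitude at most $w/2+r\le w$, so all pairs lie on $\Sigma$. Note that $u^\star-xq^\star=s$.

By Fubini's theorem, or by continuity if $p=\infty$, we can fix $\mathbf d^0$ such that
$$\|e(\mathbf d^0+s\mathbf e_n)\|_{L^p[-S,S]}\le K\eta.\tag{7}$$
Every subinterval of length $\tau$ then contains a point where $e\le K\eta\tau^{-1/p}=K\tau$. Given $|s|\le S-\tau$, choose such points $s_1\in[s-\tau,s]$ and $s_2\in[s,s+\tau]$. They satisfy $q(s_i)=q^\star(s)+O(\tau)$ and $\sigma(s_i)=s+O(\tau)$. Part 1 of Lemma III.2 and $u=\sigma+xq$ give
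$$q(s)=q^\star(s)+O(\tau),\qquad u(s)=u^\star(s)+O(\tau).\tag{8}$$

*Step 2: $a$ and $b$ are almost constant.* Apply part 2 of Lemma III.2 with $s_\pm=\pm(w+3xr/4)$, and let $I=[-w-xr/2,\,w+xr/2]$. For small $\tau$, (8) gives $q(I)\subset[q(s_+),q(s_-)]$. Hence $a$ is $2$-Lipschitz on the interval $q(I)$, and $b$ is $(2/x)$-Lipschitz on the interval $u(I)$. Consider
$$y(s)=-a(q(s))=b(u(s)).$$
For $|s|\le w$ we have $q(s)=O(\tau)$, so the first expression shows that $y$ varies by $O(\tau)$. On each of the two remaining parts of $I$ we have $u(s)=\pm w+O(\tau)$, so the second expression shows the same. Thus $y$ varies by $O(\tau)$ on all of $I$.

By (8) and continuity, any $|q|\le r/3$ equals $q(s')$ for some $s'\in I$, and any $|u|\le w/2$ equals $u(s'')$ for some $|s''|\le w$. Then $a(q)+b(u)=y(s'')-y(s')=O(\tau)$. ∎

**Theorem III.4** *(Lower bounds on the gap):* Under Assumptions II.1 and II.2, for all $T\ge2$ and $1\le p\le\infty$,
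$$\mathcal E_{T,p}(\mathcal S)\ge cT^{-1-1/p},\qquad \mathcal E_{T,p}(\mathcal S_{\rm V})\ge c\,\frac{\log T}{T},\qquad \mathcal E_{T,p}(\mathcal S_{\rm CVP})\ge c.$$

*Proof.* Let a design have gap at most $\eta>0$. We may assume that $\eta$ is below a small constant. Call $\mathbf d$ a *test load* if $\|\mathbf d\|\le w/4$. Test loads have positive measure and satisfy $\mathbf q^\star=\mathbf 0$. Start from $\|\mathbf q(0)\|=r/6$. As long as $\|\mathbf q\|\le r/3$, we have $\|\mathbf u\|\le w/2$.

*Separable designs.* By (6), each such step has length at most $K\tau$. If $KT\tau\le r/12$, then $\|\mathbf q(T)\|\ge r/12$ for every test load, which is impossible for small $\eta$. Hence $\tau\ge c/T$, that is, $\eta\ge cT^{-1-1/p}$.

For the other two classes it suffices to treat $p=1$, so $\tau=\sqrt\eta$. By (7), there are points $s_1\in[w,w+xr/8]$ and $s_2\in[w+3xr/8,w+xr/2]$ where $e=O(\eta)$. They satisfy
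$$q(s_1)-q(s_2)\ge r/8,\qquad |u(s_1)-u(s_2)|\le K\eta.\tag{9}$$

*CVP-SC.* Any two points of $\mathcal Z_n$ satisfy $(1-L_\psi)|\Delta q|\le L_\phi|\Delta u|$, so $|\Delta q|\le|\Delta u|$. This contradicts (9) for small $\eta$. It is the conflict observed in [4] for non-incremental rules.

*Voltage-only designs.* Here $a(q)=\epsilon q$. Since $b$ is $(2/x)$-Lipschitz on $u(I)$, (9) gives
$$\epsilon\le K\eta.\tag{10}$$
Also, $\phi(u(s))=q(s)$ and (8) give $|\phi_n(u)|\le K\tau$ for $|u|\le w/2$ and every $n$. For a test load, induction in (3) yields
$$\|\mathbf q(t)-(1-\epsilon)^t\mathbf q(0)\|\le K\tau,$$
and this bound keeps $\|\mathbf q(t)\|\le r/3$. As the gap is at most $\eta$, we obtain $e^{-2\epsilon T}\le(1-\epsilon)^T\le K\sqrt\eta$. With (10), this gives $\eta T\ge c\log(1/\eta)$. If $\eta\le T^{-1/2}$ the claim follows, and otherwise it is immediate. ∎

These lower bounds persist without Assumption II.2, because the gap then cannot vanish.

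**Proposition III.5** *(Other feeders):* If Assumption II.1 holds and $\mathbf R^{-1}\mathbf X$ is not diagonal, then $\mathcal E_{T,p}(\mathcal S)\ge c$ for all $T$ and $p$.

*Proof.* Let $(\mathbf R^{-1}\mathbf X)_{nm}\ne0$ with $n\ne m$, and suppose $\|e\|_{L^1}\le\eta$ with $\eta$ small. For a small constant $\ell$, consider the pairs
$$\mathbf q=-\lambda\mathbf R^{-1}\mathbf X\mathbf e_m,\quad\lambda\in[\ell,2\ell],\qquad u_m=w,\quad |u_k|\le w/4\ \ (k\ne m).$$
They are optimal for the loads $\mathbf u-\mathbf X\mathbf q\in\mathcal D$. These loads have positive measure because $(\mathbf X\mathbf R^{-1}\mathbf X)_{mm}>0$, so one of them has $e=O(\eta)$. Hence $\mathcal Z_n$ contains a point $(q',u')$ with $|q'|\ge c$ and $|u'-xq'|\le w/2$.

Step 1 of Proposition III.3 applies for any $\mathbf R$ if we take $S=w$, since $\mathbf q^\star=\mathbf 0$ on that segment. It provides a line with $q(s)=O(\sqrt\eta)$ and $\sigma(s)=s+O(\sqrt\eta)$ for $|s|\le3w/4$.

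Hold $q_n=q'$. Brouwer's theorem gives an equilibrium of the other DERs at the load $\mathbf d^0$. Choosing $s$ so that $u_n=u'$ makes it an equilibrium of all DERs at $\mathbf d^0+s\mathbf e_n$. By uniqueness, $(q',u')=(q(s),u(s))$. Monotonicity of $\sigma$ forces $|s|<3w/4$, so $q'=O(\sqrt\eta)$, a contradiction. ∎

### C. Matching Designs

A voltage-only curve has to tilt the outer arms of $\Sigma$ along their whole length. With $\psi$, it suffices to cut the two corners.

**Theorem III.6** *(The lower bounds are attained):* Under Assumptions II.1 and II.2, for all $T\ge2$ and $1\le p\le\infty$,
$$\mathcal E_{T,p}(\mathcal S_{\rm RP})\le KT^{-1-1/p},\qquad \mathcal E_{T,p}(\mathcal S_{\rm V})\le K\frac{\log T}{T}.$$

*Proof.* Every gap is at most $\operatorname{diam}\mathcal Q$, so we may take $T$ large. We analyze piecewise linear designs and smooth them at the end. For small $\gamma>0$, set
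$$\epsilon=\tfrac12,\qquad\psi_n(q)=[\operatorname{dz}_\gamma q]_{\underline q_n+2\gamma}^{\overline q_n-2\gamma},\qquad\phi_n(u)=-\operatorname{sat}_{2\gamma}(\operatorname{dz}_{w-\gamma}u).\tag{11}$$
Then $h_n$ takes values in $\mathcal Q_n$. The function $a_n$ has slope $1/2$ within distance $\gamma$ of $\{\underline q_n,0,\overline q_n\}$, and $b_n$ has slope $1/2$ within distance $\gamma$ of $\pm w$. Elsewhere on their domains both are flat.

*Step 1: a convex potential.* Solving $a_n+b_n=0$ gives $\mathcal Z_n=\{(q,u):-u\in\partial G_n(q)\}$, where
$$G_n(q)=(w-\gamma)|q|+2\int_0^qa_n\quad\text{on }\mathcal Q_n$$
and $G_n=+\infty$ outside. As in [3], the equilibrium is thus the minimizer of the $\mu$-strongly convex function
$$V_{\mathbf d}(\mathbf q)=\tfrac12\mathbf q^\top\mathbf X\mathbf q+\mathbf d^\top\mathbf q+\sum_nG_n(q_n).$$
Put $W=(V_{\mathbf d}(\mathbf q)-\min V_{\mathbf d})^{1/2}$. Strong convexity shows that $\mathbf q^\sharp$ is $(1/\mu)$-Lipschitz in $\mathbf d$ and that $\|\mathbf q-\mathbf q^\sharp\|\le\sqrt{2/\mu}\,W$.

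*Step 2: equilibrium error.* For small $\gamma$ and $\mathbf d\in\mathcal D$, each $q_n^\star$ is at least $\gamma$ away from the ends of $\mathcal Q_n$. So there is $\xi_n$ with $|\xi_n|\le\gamma$ and $(q_n^\star,u_n^\star+\xi_n)\in\mathcal Z_n$. It follows that $\mathbf q^\star(\mathbf d)=\mathbf q^\sharp(\mathbf d+\boldsymbol\xi)$, whence $e(\mathbf d)\le\|\boldsymbol\xi\|/\mu$.

Let $\boldsymbol\zeta=\mathbf u^\star-\mathbf q^\star$. We can take $\xi_n=0$ unless $\big||\zeta_n|-w\big|<\gamma$. By (2), $\mathbf d=\operatorname{sat}_w\boldsymbol\zeta+\mathbf X\operatorname{dz}_w\boldsymbol\zeta$ is a Lipschitz function of the bounded vector $\boldsymbol\zeta$. Hence $e$ vanishes outside a set of measure $O(\gamma)$, and
$$\|e\|_{L^p}\le K\gamma^{1+1/p}.\tag{12}$$

*Step 3: descent.* We compare (3) with a proximal gradient step, using standard estimates for the latter [9]. At a state with $W>0$, define
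$$m_n(z)=u_n(z-q_n)+\tfrac12(z-q_n)^2+G_n(z)-G_n(q_n).$$
Let $q_n-t_n$ be its minimizer and $-D_n$ its minimum. Since $\mathbf X\preceq\mathbf I$, we have $V_{\mathbf d}(\mathbf z)-V_{\mathbf d}(\mathbf q)\le\sum_nm_n(z_n)$, so $\sum_nD_n\le W^2$. Strong convexity of $m_n$ gives $D_n\ge t_n^2/2$, so $|t_n|\le\sqrt2\,W$. At $\mathbf z=\mathbf q+\mu(\mathbf q^\sharp-\mathbf q)$, convexity of $G_n$ and $\mu\mathbf I\preceq\mathbf X$ give $\sum_nm_n(z_n)\le-\mu W^2$. Therefore $\sum_nD_n\ge\mu W^2$.

Optimality for $m_n$ says that $(\tilde q,\tilde u)=(q_n-t_n,u_n-t_n)$ lies in $\mathcal Z_n$. At every point of $\mathcal Z_n$, either $\tilde q$ is within $\gamma/2$ of $\{\underline q_n,0,\overline q_n\}$ or $\tilde u$ is within $\gamma/2$ of $\pm w$. So the function $t\mapsto a_n(\tilde q+t)+b_n(\tilde u+t)$ has slope at least $1/2$ for $|t|<\gamma/2$. It is also nondecreasing, $1$-Lipschitz, and zero at $t=0$. Consequently
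$$q_n^+=q_n-\vartheta_nt_n,\qquad\min\Big\{\frac12,\frac{\gamma}{6W}\Big\}\le\vartheta_n\le1.$$
Convexity gives $m_n(q_n^+)\le-\vartheta_nD_n$. Summing, $(W^+)^2\le W^2(1-\mu\min_n\vartheta_n)$, and so
$$W^+\le W-\frac{\mu}{12}\min\{W,\gamma\}.\tag{13}$$
Initially $W\le K_0$ for some constant $K_0$. Choose $\gamma=24K_0/(\mu T)$. By (13), $W\le\gamma$ after $\lceil T/2\rceil$ steps, and then $W(T)\le\gamma(1-\mu/12)^{\lfloor T/2\rfloor}$. Together with (12), this bounds the gap by $KT^{-1-1/p}$.

*Step 4: voltage-only design.* For $\epsilon\le1/2$, take the usual deadband curve
$$\psi_n=0,\qquad\phi_n(u)=[-\operatorname{dz}_w(u)/\epsilon]_{\underline q_n}^{\overline q_n}.\tag{14}$$
Step 1 applies with $G_n(q)=w|q|+\epsilon q^2/2$. Since $\mathbf q^\star(\mathbf d)=\mathbf q^\sharp(\mathbf d-\epsilon\mathbf q^\star)$, we get $e\le K\epsilon$.

Each step multiplies the difference of two states by $(1-\epsilon)\mathbf I-\tilde{\mathbf B}\mathbf X$, for some diagonal $0\preceq\tilde{\mathbf B}\preceq\mathbf I$. Conjugation by $\mathbf X^{1/2}$ makes this matrix symmetric, with spectrum in $[-\epsilon,1-\epsilon]$. The update thus contracts the norm $\|\mathbf X^{1/2}\cdot\|$ by $1-\epsilon$, and the gap is at most $K(\epsilon+e^{-\epsilon T})$. Take $\epsilon=\log T/T$.

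*Step 5: smoothing.* With a mollifier $\chi_\nu$ of width $\nu\in(0,1)$, replace $\psi_n$ and $\phi_n$ by
$$(1-\nu)\,\psi_n*\chi_\nu\qquad\text{and}\qquad(1-\nu)\,\phi_n*\chi_\nu-\nu r\tanh(u/r).$$
Their sum lies in $\mathcal Q_n$, because the optima $\pm r\mathbf e_n$ lie in $\mathcal Q$. They are smooth, with $L_\psi<1$ and $\phi_n'<0$. Moreover $L_\phi\le1$ for (11) and $L_\phi\le1/\epsilon$ for (14), so the step size condition of RP-SC holds in both cases. As $\nu\to0$, the first $T$ iterates converge uniformly to those of the piecewise linear design. The bounds therefore carry over. ∎

### D. Drifting Loads

Now let $\mathbf u(t)=\mathbf X\mathbf q(t)+\mathbf d(t)$, where $\mathbf d(t)\in\mathcal D$ and $\|\mathbf d(t+1)-\mathbf d(t)\|\le\rho$. The *tracking error* of a design is the supremum of $\limsup_t\|\mathbf q(t)-\mathbf q^\star(\mathbf d(t))\|$ over such sequences and initial conditions. Let $\mathcal T_\rho(\cdot)$ be its infimum over a class.

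**Theorem III.7** *(Optimal tracking):* Under Assumptions II.1 and II.2, as $\rho\to0$,
$$\mathcal T_\rho(\mathcal S_{\rm V})=\Theta(\sqrt\rho),\qquad\mathcal T_\rho(\mathcal S_{\rm RP})=\Theta(\rho),\qquad\mathcal T_\rho(\mathcal S)=\Theta(\rho).$$

*Proof. Upper bounds.* The equilibrium of (14) moves by at most $\rho/\mu$ per step. By contraction, the error is eventually at most $K(\epsilon+\rho/\epsilon)$. Take $\epsilon=\sqrt\rho$.

For (11), put $k=\sqrt{2/\mu}$. A load change from $\mathbf d$ to $\mathbf d'$ turns $W$ into $W'$, with
$$W'^2\le W^2+\rho\|\mathbf q-\mathbf q^\sharp(\mathbf d')\|\le W^2+k\rho W'.$$
Hence $W'\le W+k\rho$. With $\gamma=24k\rho/\mu$, (13) shows that $W$ enters $[0,\gamma]$ and stays there. By Steps 1 and 2 above, the error is then $O(\rho)$.

Both bounds hold at a time $T_0(\rho)$ that is independent of the initial condition and the load sequence. They survive smoothing at time $T_0$, and then hold at all later times by time invariance.

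*Lower bounds.* The loads $w\mathbf e_n$ and $(w+\rho)\mathbf e_n$ have optima at least $\rho$ apart, and $\mathbf q(t)$ does not depend on $\mathbf d(t)$. Always choosing the load whose optimum is farther forces an error of at least $\rho/2$.

Now let a design in $\mathcal S_{\rm V}$ have tracking error below a small $\eta$, so that $\eta\ge\rho/2$. Constant loads show that $e\le\eta$ on $\mathcal D$, which implies (10). Since $\mathcal Z_n$ is the graph of $\phi_n$, (4) gives $\phi_n'\le1/x$. The load $(w-2\eta)\mathbf e_n$ provides $u_0\in[w-3\eta,w-\eta]$ with $\phi_n(u_0)\le\eta$. Thus $\phi_n\le K\eta$ on $[w-\eta,w+\eta]$.

Let the load ramp back and forth between $(w+4x\eta)\mathbf e_n$ and $w\mathbf e_n$, taking $\lceil4\eta/\rho\rceil\le6\eta/\rho$ steps each way. On a downward ramp, $u_n^\star=w$ and $q_n^\star$ rises from $-4\eta$ to $0$. On a sufficiently late one, $q_n$ must therefore rise by at least $2\eta$, while $|q_n|\le5\eta$ and $|u_n-w|\le\eta$. Each step raises it by $\epsilon(\phi_n(u_n)-q_n)\le K\eta^2$. So $2\eta\le K\eta^3/\rho$, that is, $\eta\ge c\sqrt\rho$. ∎

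**Remark III.8** *(What the reactive power argument provides):* Under RP-SC, equilibria satisfy $q_n=(\mathrm{id}-\psi_n)^{-1}(\phi_n(u_n))$. A voltage-only design with a small step size has the same equilibria. The benefit of $\psi$ is that accurate equilibria can be reached sooner. It is a factor of order $\log T$ for the worst load, and it takes the mean gap from order $\log T/T$ to order $T^{-2}$. •

## IV. Case Study: A Single DER

For one DER the obstruction has explicit constants. Let $C=1$, so that $X=\mu=1$, and let $p=\infty$. The rule of Remark II.3 is then exact after one iteration. In contrast, under Assumption II.1,
$$\mathcal E_{T,\infty}(\mathcal S)\ge\frac{r}{8T+4}.\tag{15}$$

To see this, suppose that a design has gap at most $\eta$, with $(8T+4)\eta<r$. Both errors in (8) are now at most $\eta$ for $|s|\le w+r$. Part 2 of Lemma III.2, with $s_\pm=\pm(w+r)$, bounds both slopes by $2$ for $|s|\le w+r-2\eta$. Hence $y$ varies by at most $4\eta$ on $[-w-r+2\eta,-w]$ and by at most $4\eta$ on $[-w,w]$.

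Every $z\in(\eta,r-3\eta]$ is a value of $q(s)$ on the first interval and of $u(s)$ on the second. So $a(z)+b(z)\le8\eta$. Also $a(z)+b(z)>0$, because $z$ lies above the unique, stable equilibrium for $d=0$. At this load, the trajectory from $r-3\eta$ decreases by at most $8\eta$ per step and still exceeds $\eta$ at time $T$. This contradiction proves (15).

For example, guaranteeing an error of $0.1\%$ of $r$ takes any design in $\mathcal S$ at least 125 iterations.

## V. Conclusions

On linearized homogeneous feeders with fixed reactive demand, voltage limits at the DER buses and non-binding generation limits, RP-SC is order-optimal among stable separable designs. The reactive power argument gives a provable gain over voltage-only curves. The remaining distance to geometric convergence cannot be closed by training or by weaker slope constraints that keep the same stability guarantee. It is closed by dropping separability.

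The lower bounds assume a constant step size and a unique, locally exponentially stable equilibrium for every load, and their constants depend on the instance. We have not treated the AC model or binding generation limits. The latter are relevant to the small generators for which [1] recommends CVP-SC.
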